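# On the Sharp Clustering Threshold of Deep Linear Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which query–key matrices $A$ make a long random prompt cluster in a high-dimensional linear transformer with identity value matrix. Let $\|A\|\le 1$, and let $\delta$ be the largest eigenvalue of the symmetric part of $A$. If $\delta<0$, no prompt clusters unless it starts clustered. If $\delta\ge C\sqrt{\log d/d}$, where $d$ is the embedding dimension, then $n$ uniformly distributed tokens all converge to one antipodal pair, with probability tending to one as $n\to\infty$. The matrix need not be symmetric, normal or definite, and the order $\sqrt{\log d/d}$ is optimal. Under a gap condition, clustering happens abruptly, at an explicit depth and in an explicit direction. The limiting threshold $\delta=0$ is the same for all isotropic log-concave token laws. In any fixed dimension, one eigenvalue of $A$ with positive real part forces clustering for almost every centered Gaussian token law.

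## 1 Introduction

Consider a deep encoder-only transformer with linear self-attention, layer normalization and identity value matrix. Its tokens $x_1,\dots,x_n\in\mathbb S^{d-1}$, $d\geq 2$, evolve with the depth $t$ according to

$$
\dot x_k=\mathsf P^\perp_{x_k}\Big(\frac1n\sum_{j=1}^n\langle x_k,Ax_j\rangle\,x_j\Big),\qquad k=1,\dots,n. \tag{LSA}
$$

Here $\mathsf P_x^\perp$ is the orthogonal projection onto $x^\perp$, and $A\in\mathbb R^{d\times d}$ is the query–key matrix. We say that a prompt *clusters* if there is a unit vector $u$ such that every $x_k(t)$ converges to $u$ or to $-u$. Rescaling the depth, we assume $\|A\|\le1$ in operator norm. We write

$$
S=\tfrac12(A+A^\top),\qquad \delta=\lambda_{\max}(S).
$$

Li et al. [1] studied the mean-field limit of this model for $d=2$. For initial laws on the Ott–Antonsen (OA) manifold, they proved that almost every solution clusters if $\operatorname{tr}A>0$ or $\det A\le0$ (with $A\ne0$), and that clustering fails if $S\prec0$. Between these conditions the outcome depends on the initial law. Their simulations with uniform tokens in dimension $100$ suggest that both conditions remain relevant there. The reduction behind their analysis has since been extended to every dimension [2]. We use it to answer the following question:

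> *Which matrices $A$ make a long random prompt cluster when the embedding dimension is large?*

Outside a window that shrinks as $d$ grows, the answer is the sign of $\delta$. A single direction $v$ with $\langle v,Av\rangle$ above that window is enough. For example, every eigenvalue of $A=-\frac15I+\frac45e_1e_2^\top$ equals $-\frac15$, yet $\delta=\frac15$, and long uniform prompts cluster when $d$ is large.

The mechanism is as follows. All tokens are moved by one matrix $G(t)$. In a suitable clock $\tau$, the matrix $K=(GG^\top)^{-1}$ satisfies

$$
K\approx I-2\tau S, \tag{1.1}
$$

and the right-hand side becomes singular exactly when $\delta>0$.

There are two obstacles to a proof. First, (1.1) rests on concentration of measure, which fails as soon as a cluster starts to form, while infinitely many layers still remain. Second, the limits $n\to\infty$ and $t\to\infty$ do not commute. For $A=I$, the uniform law is stationary although finite prompts cluster.

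### 1.1 Contributions

(i) **A sharp threshold.** Uniform prompts cluster when $\delta\ge C\sqrt{\log d/d}$ (Theorem 3.1). This order cannot be lowered, even by removing the logarithm (Theorem 3.2).

(ii) **Depth and direction.** Under a weak gap condition, we prove a cutoff at an explicit depth and identify the cluster (Theorem 3.3).

(iii) **A criterion in every dimension.** One eigenvalue of $A$ in the open right half-plane forces clustering for almost every centered Gaussian token law (Theorem 3.4).

(iv) **Universality.** The limiting threshold is the same for every isotropic log-concave law. No closeness to the OA manifold is assumed (Theorem 4.1).

The clustering statements concern the finite token system at infinite depth. They are summarized in Table 1.

| Condition on $A$ | Dimension | Tokens | Clustering |
|---|---|---|---|
| $\delta<0$ | any | any unclustered prompt | never |
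| $\delta\ge C\sqrt{\log d/d}$ | large | uniform | yes |
| an example with $\delta\ge c\sqrt{\log d/d}$ | large | uniform | no |
| $\delta\ge\delta_0>0$ | $d\ge d_0(\delta_0)$ | isotropic log-concave | yes |
| an eigenvalue with positive real part | any | almost every centered Gaussian law | yes |

*Table 1. "Yes" and "no" hold with probability tending to one as $n\to\infty$, with $d$, $A$ and the law fixed.*

### 1.2 Related Works

**Clustering in attention dynamics.** Global clustering results on spheres typically use a gradient structure [4, 5, 6]; see [7] for spectral selection with symmetric weights. For softmax attention with identity values, arbitrary query–key matrices have been treated for prompts in a hemisphere [4] and for causal attention [8]. Those arguments use positivity of the attention weights. The weights in (LSA) have both signs, and we assume no gradient structure.

**Low-dimensional reductions.** The representation in Section 2.1 is not new. It appears for finitely many particles in work of Lohe [3]. Li [2] proved its mean-field form and the invariance of the angular central Gaussian family. These are analogues of the Watanabe–Strogatz and Ott–Antonsen reductions [11, 12] used in [1].

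**Gaussian tokens without normalization.** Without the projection onto the sphere, the covariance of Gaussian tokens solves a Riccati equation that can blow up in finite time [9, 10]. Formula (1.1) is the solution of that equation. Our estimates show that it controls the normalized model at all depths.

**Tools.** The use of volume to prove almost-everywhere convergence is classical; compare Rantzer [14]. The function $F$ below is, up to a determinant term, Tyler's negative log-likelihood [13].

### 1.3 Outline

Section 2 reduces the clustering of finite prompts to a property of one mean-field trajectory. Section 3 treats Gaussian tokens and Section 4 treats log-concave tokens. Section 5 lists open questions. The proofs are in Appendices A–C.

## 2 Linear Self-Attention on the Sphere and its Low-Dimensional Structure

### 2.1 The Matrix Dynamics

For a probability measure $\mu$ on $\mathbb R^d\setminus\{0\}$ and an invertible matrix $G$, define

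$$
\Sigma_\mu(G)=\int\frac{(Gh)(Gh)^\top}{|Gh|^2}\,d\mu(h).
$$

This matrix is positive semidefinite, has trace one, and depends smoothly on $G$. Hence

$$
\dot G=\Sigma_\mu(G)A^\top G \tag{2.1}
$$

defines a complete flow on the invertible matrices. If $\mu=\nu_n:=\frac1n\sum_k\delta_{h_k}$, differentiation shows that $x_k=Gh_k/|Gh_k|$ solves (LSA).

A *random prompt* is given by $x_k(0)=G_0h_k/|G_0h_k|$, where the $h_k$ are independent with law $\nu$. We take $G_0=I$ except in Theorem 3.4. The choice $\nu=N(0,I)$ then gives uniform tokens. The *mean-field solution* is the solution of (2.1) with $\mu=\nu$ and $G(0)=G_0$.

Write $\Sigma=\Sigma_\mu(G)$, and put

$$
Z=G^{-1},\qquad K=Z^\top Z,\qquad \Psi=K\Sigma,\qquad F(G)=\int\log|Gh|\,d\nu(h).
$$

Then

$$
\dot Z=-Z\Sigma A^\top,\qquad \dot K=-\Psi A^\top-A\Psi^\top,\qquad \dot F=\operatorname{tr}\big(\Sigma A^\top\Sigma_\nu(G)\big). \tag{2.2}
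$$

The eigenvalues $\kappa_1\le\dots\le\kappa_d$ of $K$ are locally Lipschitz in $t$. For almost every $t$ there are corresponding unit eigenvectors $u_j$ with

$$
\frac{d}{dt}\log\kappa_j=-2\langle u_j,A\Sigma u_j\rangle. \tag{2.3}
$$

### 2.2 From the Mean-Field Solution to Finite Prompts

We first describe the dynamics near a cluster. Let $D=\max_{j,k}|x_j\wedge x_k|$ be the largest sine of an angle between two tokens.

**Lemma 2.1.** *There is an absolute constant $c>0$ with the following properties.*

1. *If $\langle x_1,Ax_1\rangle\ge a>0$ and $D\le ca^2$ at some time, then the prompt clusters exponentially fast.*
2. *If $\delta<0$ and $D(0)>0$, then the prompt does not cluster.*

The next identity will replace the gradient structure.

**Lemma 2.2.** *For every $A$ and $\mu$, the flow of $Z$ preserves the measure $\mathsf m(dZ)=dZ/|\det Z|$.*

We say that the mean-field solution is **absorbed** if, as $t\to\infty$, the matrix $K(t)$ has a singular accumulation point $K_*$ such that $S$ is positive definite on $\ker K_*$.

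**Theorem 2.3.** *Let $\nu$ have a log-concave density, and suppose that the mean-field solution is absorbed. Then, with probability tending to one as $n\to\infty$, the random prompt clusters exponentially fast.*

The kernel of $K_*$ may have any dimension, so the mean-field law itself need not cluster. For $A=I$ and uniform tokens, $K(t)=e^{-2t/d}I$ is absorbed while the law stays uniform. The proof uses Lemma 2.2 to show that a finite prompt is unlikely to remain spread out beyond a depth of order $\log n$.

### 2.3 The Ott–Antonsen Manifold

Let $\mu=\nu=N(0,I)$. Then $Gh\sim N(0,K^{-1})$, and the laws of the normalized tokens form the angular central Gaussian family. This family is the OA manifold in dimension $d$.

By symmetry, $\Sigma$ and $\Psi$ are diagonal in every eigenbasis of $K$. Call their eigenvalues $\sigma_j$ and $\psi_j=\kappa_j\sigma_j$. The identity $1/q=\frac12\int_0^\infty e^{-sq/2}ds$ gives

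$$
\psi_j=\frac12\int_0^\infty\frac{p(s)}{1+s/\kappa_j}\,ds,\qquad p(s)=\prod_{i=1}^d(1+s/\kappa_i)^{-1/2}. \tag{2.4}
$$

In particular, the equation for $K$ is closed, the $\psi_j$ increase with $j$, and the $\sigma_j$ decrease with $j$. For $d\ge3$ we also set

$$
\bar\psi=\frac12\int_0^\infty p(s)\,ds=\mathbb E|Gh|^{-2},\qquad \theta_j=1-\psi_j/\bar\psi .
$$

## 3 Long-Time Behavior Within the Ott–Antonsen Ansatz

### 3.1 The Threshold

**Theorem 3.1.** *There is an absolute constant $C_0$ such that the following holds for every $d\geq 2$ and every $A$ with $\|A\|\le1$.*

1. *If $\delta\ge C_0\sqrt{\log d/d}$, then $n$ independent uniform tokens cluster exponentially fast, with probability tending to one as $n\to\infty$.*
2. *If $\delta<0$, then no prompt clusters unless all of its tokens are initially parallel.*

In the first case, each of the two clusters contains $n/2+o(n)$ tokens, as observed in [1, Section 5.1]. Indeed, the clusters are separated by a hyperplane through the origin in the variables $h_k$, and the law of large numbers holds uniformly over half-spaces.

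The window between the two cases has the correct size.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. For every sufficiently large $d$, there is a matrix $A$ with $\|A\|\le1$ and $\delta\ge c_0\sqrt{\log d/d}$ for which the probability that $n$ independent uniform tokens cluster tends to zero as $n\to\infty$.*

In this example, the skew part of $A$ rotates a forming cluster out of the attractive directions before it can consolidate.

### 3.2 Depth and Direction of Clustering

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $S$, and let $v$ be a unit eigenvector for $s_1=\delta$. Define

$$
T_d=\sum_{j=2}^d\int_0^{1/(2s_1)}\frac{d\tau}{1-2\tau s_j}.
$$

**Theorem 3.3.** *Consider a sequence of matrices with $d\to\infty$, $\|A\|\le1$, $s_1\ge\delta_0>0$ and $(s_1-s_2)\,d/\log d\to\infty$. For every $\epsilon\in(0,1)$, the mean-field solution with uniform initial law satisfies*

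$$
\sup_{t\le(1-\epsilon)T_d}\|\Sigma(t)\|\to0,\qquad \sup_{t\ge(1+\epsilon)T_d}\|\Sigma(t)-vv^\top\|\to0 .
$$

The mean-squared cosine similarity plotted in [1] converges to $\operatorname{tr}\Sigma(t)^2$ as $n\to\infty$. By Theorem 3.3, this quantity jumps from $0$ to $1$ at depth $T_d$. To leading order, neither the depth nor the direction depends on the skew part of $A$.

### 3.3 A Spectral Criterion in Every Dimension

**Theorem 3.4.** *Let $d\ge2$, and suppose that $A$ has an eigenvalue with positive real part. For Lebesgue-almost every covariance $\Gamma_0\succ0$, the normalizations of $n$ independent $N(0,\Gamma_0)$ vectors cluster exponentially fast, with probability tending to one as $n\to\infty$.*

For $d=2$, the hypothesis says that $\operatorname{tr}A>0$ or $\det A<0$. This is the condition of [1, Theorem 3.1], apart from its boundary case $\det A=0$. In every even dimension, including the one simulated in [1], either of these two inequalities implies the hypothesis.

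## 4 Long-Time Behavior Beyond the Ott–Antonsen Ansatz

A law is *isotropic* if it is centered and has identity covariance. Isotropic log-concave laws include the uniform measure on any convex body, after an affine change of coordinates.

**Theorem 4.1.** *For every $\delta_0>0$ there is $d_0$ with the following property. Let $d\ge d_0$, let $\nu$ be an isotropic log-concave law on $\mathbb R^d$, and let $\|A\|\le1$ and $\delta\ge\delta_0$. Then the random prompt clusters exponentially fast, with probability tending to one as $n\to\infty$.*

The matrices $\Sigma$ and $K$ no longer commute, and $\kappa_1$ need not be monotone. The proof therefore combines two measures of progress. The quantity $\log(1/\kappa_1)$ grows while the tokens are spread out, and $F$ grows once they are not. Together they bound the error in (1.1) over all depths.

## 5 Conclusion

For identity values and long random prompts, clustering in high dimension is decided by the sign of $\lambda_{\max}(A+A^\top)$. For uniform tokens, the skew part of $A$ can change the outcome only in a window of order $\sqrt{\log d/d}$.

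**Open questions.**

- We let $n\to\infty$ with $d$ fixed. The proportional regime $n\asymp d$, which contains the simulations of [1], is not covered.
- We do not treat general value matrices. For these, the cancellation behind (1.1) is lost.
- We do not know whether the window in Theorem 3.1 is also correct for all log-concave laws.

## References

[1] S. Li, T. J. Maranzatto, J. Peszek, T. Teolis, S. Akkoc, K. Riedl, S. Ulukus, N. García Trillos. On the diverse dynamical behaviors arising in deep linear transformers. arXiv:2607.18584.

[2] S. Li. An analytical framework for a multi-particle Oja flow. arXiv:2609.33541.

[3] M. A. Lohe. On the double sphere model of synchronization. *Physica D* 412, 2020.

[4] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.* 62, 2025.

[5] C. Criscitiello, Q. Rebjock, A. D. McRae, N. Boumal. Synchronization on circles and spheres with nonlinear interactions. arXiv:2405.18273.

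[6] J. Markdahl, J. Thunberg, J. Gonçalves. Almost global consensus on the $n$-sphere. arXiv:1609.04885.

[7] C. Kuehn, J. Yoon. Spectral selection in symmetric self-attention dynamics. arXiv:2604.26085.

[8] N. Karagodin, Y. Polyanskiy, P. Rigollet. Clustering in causal attention masking. *NeurIPS*, 2024.

[9] V. Castin, P. Ablin, J. A. Carrillo, G. Peyré. A unified perspective on the dynamics of deep transformers. arXiv:2501.18322.

[10] A. Alcalde, Z. Ji, E. Zuazua. Reachability and asymptotics of Gaussian Transformer dynamics. arXiv:2606.07600.

[11] S. Watanabe, S. H. Strogatz. Constants of motion for superconducting Josephson arrays. *Physica D* 74, 1994.

[12] E. Ott, T. M. Antonsen. Low dimensional behavior of large systems of globally coupled oscillators. *Chaos* 18, 2008.

[13] D. E. Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74, 1987.

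[14] A. Rantzer. A dual to Lyapunov's stability theorem. *Systems Control Lett.* 42, 2001.

[15] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[16] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, 2023.

[17] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

## Appendix A Proof Details for Section 2

### A.1 Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** By (LSA), $|\dot x_k|\le D$. Since $G$ is invertible, two tokens are parallel at one time if and only if they are parallel at all times. For a nonparallel pair, let $\Pi$ be the orthogonal projection onto its span, and let $L=\Sigma A^\top$. Then

$$
\frac d{dt}\log|x_j\wedge x_k|=\operatorname{tr}(\Pi L)-\langle x_j,Lx_j\rangle-\langle x_k,Lx_k\rangle .
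$$

We have $\|\Sigma-x_ix_i^\top\|\le D$ for every $i$. Hence each of the three terms on the right equals $\langle x_1,Ax_1\rangle+O(D)$, with an absolute constant. Therefore

$$
\frac d{dt}\log|x_j\wedge x_k|=-\langle x_1,Ax_1\rangle+O(D). \tag{A.1}
$$

For part 1, take $c$ small. As long as $\langle x_1,Ax_1\rangle\ge a/2$, (A.1) makes $D$ decay at rate at least $a/4$. During that time $x_1$ travels at most $4ca$, so the inequality $\langle x_1,Ax_1\rangle\ge a/2$ persists forever. Thus $D$ and all velocities decay exponentially.

For part 2, (A.1) shows that $D$ increases whenever $0<D\le c|\delta|$. So $D$ cannot tend to zero. ∎

**Proof of Lemma 2.2.** The vector field $X(Z)=-Z\Sigma_\mu(Z^{-1})A^\top$ is linear in $\mu$, so it suffices to take a point mass at $h$. With $y=Z^{-1}h$,

$$
X_{ij}=-h_i\frac{(Ay)_j}{|y|^2},\qquad \sum_ih_i\frac{\partial y}{\partial Z_{ij}}=-y_j\,y .
$$

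The map $y\mapsto Ay/|y|^2$ is homogeneous of degree $-1$. Euler's identity gives

$$
\operatorname{div}X=-\frac{\langle y,Ay\rangle}{|y|^2}=\operatorname{tr}(Z^{-1}X)=X\cdot\nabla\log|\det Z| .
$$

Hence $\operatorname{div}(X/|\det Z|)=0$. ∎

### A.2 Auxiliary Lemmas

In the rest of this appendix, constants may depend on $d,A,\nu,G_0$, but not on $n$. We use the standard fact that a log-concave probability density satisfies $f(h)\le Ce^{-|h|/C}$.

**Lemma A.1.** *With probability tending to one, $\sup_G\|\Sigma_{\nu_n}(G)-\Sigma_\nu(G)\|\le n^{-1/4}$.*

*Proof.* The $(i,j)$ entry of $\Sigma_\mu(G)$ equals

$$
-1+\int_{-1}^1\mu\big\{h:(Gh)_i(Gh)_j-r|Gh|^2>0\big\}\,dr .
$$

The positivity sets of quadratic forms have VC dimension at most $d^2$. By the Vapnik–Chervonenkis inequality [15, Chapters 12–13], the probability that $\nu_n$ and $\nu$ differ by more than $\epsilon$ on one of these sets is at most $8(n+1)^{d^2}e^{-n\epsilon^2/32}$. Take $\epsilon=n^{-1/4}/(2d)$. ∎

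**Lemma A.2.** *Let $h$ have a log-concave density $f$. For matrices $U$ near $I$, the total variation distance between the laws of $U^{-1}h$ and $h$ is at most $C\|U-I\|$.*

*Proof.* The set $B_s=\{f>s\}$ is convex. It is empty for large $s$, and otherwise lies in a centered ball of radius $R_s=C\log(C/s)$. Both $UB_s$ and $U^{-1}B_s$ lie within distance $2\|U-I\|R_s$ of $B_s$. Steiner's formula and the monotonicity of intrinsic volumes give

$$
|U^{-1}B_s\,\triangle\, B_s|\le C\|U-I\|R_s^d .
$$

Integrating in $s$ yields $\int|f(Uh)-f(h)|\,dh\le C\|U-I\|$. Finally, $U^{-1}h$ has density $|\det U|\,f(U\cdot)$, and $\det U=1+O(\|U-I\|)$. ∎

### A.3 Proof of Theorem 2.3

**Step 1: Randomizing the initial matrix.** Choose $Z(0)$ uniformly in the Frobenius ball of radius $n^{-2}$ about $G_0^{-1}$, independently of the $h_k$. By Lemma A.2, the laws of $(Z(0)^{-1}h_k)_{k\le n}$ and $(G_0h_k)_{k\le n}$ are at total variation distance $O(1/n)$. It suffices to treat the first of these prompts. It evolves by (2.1) with $\mu=\nu_n$.

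We condition on $h_1,\dots,h_n$, assume the event in Lemma A.1, and put $\eta=n^{-1/4}$. The only remaining randomness is $Z(0)$.

**Step 2: $Z$ stays bounded and becomes nearly singular.** For a top right singular vector $e$ of $G$, we have $|Gh|\ge\|G\|\,|\langle e,h\rangle|$. The bound on $f$ therefore gives

$$
\big|F(G)-\log\|G\|\big|\le C .
$$

Since $KGh=Z^\top h$ and $|h|/|Gh|\le\|Z\|$, it also gives

$$
\|K\Sigma_\nu(G)\|\le\|Z\|\int\frac{|h|}{|Gh|}\,d\nu\le\|Z\|^{3/2}\int\Big(\frac{|h|}{|Gh|}\Big)^{1/2}d\nu\le C\|Z\|^{3/2}e^{-F/2}.
$$

Because $S$ is positive definite on $\ker K_*$, the matrix $S+bK_*$ is positive definite for large $b$. Fix $a,b,\epsilon>0$ such that

$$
S\succeq aI-bK\quad\text{whenever }\|K-K_*\|\le3\epsilon. \tag{A.2}
$$

We have $\operatorname{tr}\Sigma_\nu^2\ge1/d$ and $\operatorname{tr}(K\Sigma_\nu^2)\le\|K\Sigma_\nu\|$. In the neighborhood (A.2), equation (2.2) thus yields

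$$
\dot F\ge\frac ad-C_1e^{-F/2}-\eta,\qquad \|\dot K\|\le C_1(e^{-F/2}+\eta).
$$

Choose $F_0$ with $C_1e^{-F_0/2}\le\frac a{4d}\min\{1,\epsilon\}$. Since $K_*$ is a singular accumulation point, there is a time $t_0$ at which the mean-field solution satisfies $\|K-K_*\|<\epsilon$ and $F>F_0$. By Grönwall's inequality, the finite system satisfies the same inequalities at $t_0$ when $n$ is large.

From then on, until $K$ leaves the neighborhood,

$$
F\ge F_0+\frac{a(t-t_0)}{2d},\qquad \|K-K_*\|\le2\epsilon+C_1\eta t .
$$

Let $T=M\log n$, where $M$ is a constant to be chosen. For large $n$, the matrix $K$ cannot leave the neighborhood before time $T$. Put $\gamma=a/(4d)$. There are a constant $R\ge1$, independent of $M$, and a unit vector $u$ such that

$$
\|Z(T)\|\le R,\qquad |Z(T)u|\le e^{-\gamma T},\qquad \langle u,Su\rangle\ge a/2. \tag{A.3}
$$

The last inequality follows from (A.2). Moreover $|\det Z(T)|\ge ce^{-T}$, because $|\frac d{dt}\log|\det Z||\le1$.

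**Step 3: Every token is close to $\pm u$.** For $h\ne0$, let $J_h(Z)$ be the product of the $d-1$ nonzero singular values of $\mathsf P_h^\perp Z$. Put $\vartheta=e^{-\gamma T/2}$ and

$$
\mathcal B_h=\big\{Z:\ \|Z\|\le R,\ |\det Z|\ge ce^{-T},\ J_h(Z)\le\vartheta\big\}.
$$

We claim that $\mathsf m(\mathcal B_h)\le CT\vartheta^{1/2}$, uniformly in $h$.

By rotation invariance, take $h=e_1$, and let $z_1,\dots,z_d$ be the rows of $Z$. Then $J=J_h(Z)$ is the $(d-1)$-volume spanned by $z_2,\dots,z_d$. Also $|\det Z|=\varrho J$, where $\varrho$ is the distance from $z_1$ to the span of the other rows.

On $\mathcal B_h$ we have $ce^{-T}R^{1-d}\le\varrho\le R$. So integrating $1/\varrho$ over $z_1$ gives at most $CT$. Next,

$$
J=\prod_{j=2}^d\operatorname{dist}\big(z_j,\operatorname{span}(z_2,\dots,z_{j-1})\big),
$$

and each span here has codimension at least two. Integrating successively in $z_d,\dots,z_2$ shows that $J^{-3/2}$ is integrable on bounded sets. Since $J^{-1}\le\vartheta^{1/2}J^{-3/2}$ on $\mathcal B_h$, the claim follows.

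The law of $Z(0)$ has density at most $Cn^{2d^2}$ with respect to $\mathsf m$. By Lemma 2.2, so does the law of $Z(T)$. Therefore

$$
\mathbb P\Big(Z(T)\in\bigcup_{k\le n}\mathcal B_{h_k}\Big)\le Cn^{2d^2+1}\,T\,e^{-\gamma T/4},
$$

which tends to zero if $M$ is large.

Outside this event, consider $\mathsf P^\perp_{h_k}Z(T)$. Its kernel is spanned by $x_k(T)$, and its smallest nonzero singular value is at least $\vartheta R^{2-d}$. Applying it to $u$ and using (A.3), we obtain

$$
|u\wedge x_k(T)|\le R^{d-2}e^{-\gamma T/2}\qquad\text{for every }k .
$$

For large $n$, Lemma 2.1 applies at time $T$, with $a/4$ in place of $a$. ∎

## Appendix B Proof Details for Section 3

### B.1 Auxiliary Lemmas

**Lemma B.1.** *On the OA manifold the following estimates hold.*

1. *For $j\ge2$, we have $\sigma_j\le\sqrt{\kappa_1/\kappa_j}$.*
2. *We have $\psi_d\le2\psi_2+4\psi_2\log(1+\kappa_d/\kappa_2)$.*
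3. *If $d\ge8$, $K\preceq\Lambda I$ and $\rho=\Lambda/d$, then*

$$
\frac{\kappa_1}d\le\bar\psi\le\frac\Lambda{d-2},\qquad 0\le\theta_j\le\min\Big\{1,\frac{4\rho}{\kappa_j}\Big\},\qquad \frac{\psi_1}{\bar\psi}\ge\frac1{32}\min\Big\{1,\sqrt{\frac{\kappa_1}\rho}\Big\}.
$$

*Proof.* For part 1, insert $p(s)\le(\kappa_1/s)^{1/2}(1+s/\kappa_j)^{-1/2}$ in (2.4), and use $\int_0^\infty s^{-1/2}(1+s)^{-3/2}ds=2$.

For part 2, note that $\kappa_2p(\kappa_2)\le\int_0^{\kappa_2}p\le4\psi_2$. The first two factors of $p$ give $p(s)\le2\kappa_2p(\kappa_2)/s$ for $s\ge\kappa_2$. Split the integral for $\psi_d$ at $\kappa_2$ and use these two bounds.

For part 3, the bounds on $\bar\psi$ follow from Jensen's inequality and $\mathbb E|h|^{-2}=1/(d-2)$. Let $\pi$ be the probability measure with density proportional to $p$. Then

$$
\theta_j=\int\frac s{\kappa_j+s}\,d\pi(s).
$$

Multiplying a density by a nonincreasing function, and renormalizing, can only lower the mean of an increasing function. Since $p(s)(1+s/\Lambda)^{d/2}$ is nonincreasing,

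$$
\int s\,d\pi\le\frac{\int_0^\infty s(1+s/\Lambda)^{-d/2}ds}{\int_0^\infty(1+s/\Lambda)^{-d/2}ds}=\frac\Lambda{d/2-2}\le4\rho .
$$

This bounds $\theta_j$, and it proves the last estimate when $\kappa_1\ge8\rho$. It also gives $\pi([0,8\rho])\ge\frac12$.

If $\kappa_1<8\rho$, use that $p(s)(1+s/\kappa_1)^{1/2}$ is nonincreasing to get

$$
\frac{\pi([0,\kappa_1])}{\pi([0,8\rho])}\ge\frac{\int_0^{\kappa_1}(1+s/\kappa_1)^{-1/2}ds}{\int_0^{8\rho}(1+s/\kappa_1)^{-1/2}ds}\ge\frac18\sqrt{\frac{\kappa_1}\rho}.
$$

Finally, $\psi_1/\bar\psi\ge\frac12\pi([0,\kappa_1])$. ∎

**Lemma B.2.** *Let $0<\delta_0\le\delta$. Suppose that $K=I-2\tau S+\Delta\succ0$, with $\tau\ge0$ and $\|\Delta\|\le\frac14$. Then*

$$
\tau\le\frac5{8\delta_0},\qquad K\preceq\frac3{\delta_0}I,\qquad S\succeq\frac{\delta_0}2I-4K. \tag{B.1}
$$

*If $Ku=\kappa u$ and $|u|=1$, then $\langle u,Su\rangle>0$ for $\kappa<\frac34$, and $\langle u,Su\rangle\ge\delta_0/5$ for $\kappa\le\frac12$.*

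*Proof.* Testing $K$ on a top eigenvector of $S$ gives the bound on $\tau$. The bound on $K$ follows. Next,

$$
2\tau S=I+\Delta-K\succeq\tfrac34I-K .
$$

This gives the assertions about $u$, and the third inequality when $\tau\ge\frac18$. If $\tau<\frac18$, then $K\succeq\frac12I$, and the third inequality follows from $S\succeq-I$. ∎

In particular, a mean-field solution that satisfies (B.1) for all $t$ and has $\liminf_{t\to\infty}\kappa_1=0$ is absorbed.

### B.2 Proof of Theorem 3.1

Part 2 is contained in Lemma 2.1. For part 1, define $\tau$ and $\Delta$ along the mean-field solution by

$$
\tau(t)=\int_0^t\bar\psi\,dt',\qquad K=I-2\tau S+\Delta .
$$

By (2.2), $\dot\Delta=A(\bar\psi I-\Psi)+(\bar\psi I-\Psi)A^\top$. Hence

$$
\|d\Delta/d\tau\|\le2\|A\|\,\theta_1. \tag{B.2}
$$

Work on the maximal initial interval on which $\|\Delta\|\le\frac14$. Apply Lemma B.2 with $\delta_0=\delta$, and Lemma B.1 with $\rho=3/(\delta d)$. For large $C_0$, the hypothesis and $\delta\le1$ imply $d\ge8$ and $1/d\le\rho\le1$.

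By (2.3), $\dot\kappa_1=-2\psi_1\langle u_1,Su_1\rangle$. So $\kappa_1$ decreases whenever it is below $\frac34$. Once $\kappa_1\le\frac12$, we have

$$
-\frac{d\kappa_1}{d\tau}\ge c\,\delta\min\big\{1,\sqrt{\kappa_1/\rho}\big\}.
$$

Before that time, $\theta_1\le8\rho$. After it, we use $\kappa_1$ as the integration variable in (B.2). This gives

$$
\|\Delta\|\le\frac{16\rho}\delta+\frac C\delta\Big(\int_0^\rho\sqrt{\frac\rho\kappa}\,d\kappa+\int_\rho^1\frac\rho\kappa\,d\kappa\Big)\le\frac{C\log d}{\delta^2d}, \tag{B.3}
$$

with absolute constants.

For large $C_0$, the right-hand side is at most $\frac18$. So the interval is $[0,\infty)$, and (B.1) holds at all times. Moreover,

$$
\int_0^\infty\kappa_1\,dt\le d\,\sup_t\tau(t)<\infty .
$$

The solution is therefore absorbed, and Theorem 2.3 applies. ∎

### B.3 Proof of Theorem 3.2

Let $m=(\log d)/500$ and $\zeta=\sqrt{m/d}$. In the splitting $\mathbb R^d=\mathbb R^2\oplus\mathbb R^{d-2}$, set

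$$
A=\begin{pmatrix}\zeta&1\\-1&-3\zeta\end{pmatrix}\oplus(-I),\qquad W=d\zeta\begin{pmatrix}2&1\\1&2\end{pmatrix}\oplus I .
$$

Then $\|A\|\le2$ and $\lambda_{\max}(S)=\zeta$. The required matrix is $A/2$, which has the same orbits. Double subscripts will denote blocks, and $o(1)$ refers to $d\to\infty$. Writing $\operatorname{sym}$ for the symmetric part, direct multiplication gives

$$
\operatorname{tr}(WS)=-(d-2)-4m,\qquad S_{11}+\tfrac2d\operatorname{sym}(W_{11}A_{11})=-\zeta I+O(\zeta^2). \tag{B.4}
$$

Consider the scale-invariant function

$$
\mathcal V(K)=d\log\frac{\operatorname{tr}(WK)}d-\log\det(WK).
$$

If $\xi_j>0$ are the eigenvalues of $WK$, then $\mathcal V\le\sum_j(\xi_j-1-\log\xi_j)$, with equality when $\operatorname{tr}(WK)=d$.

**Step 1: The mean-field solution enters $\{\mathcal V<50m\}$.** Define $\tau$ and $\Delta$ as in Section B.2. While $\tau\le1/(8\zeta)$ and $\|\Delta\|\le\frac14$, we have $\frac12I\preceq K\preceq\zeta^{-1}I$. Lemma B.1 and (B.2) then give $\|\Delta\|\le4/m=o(1)$ and $\dot\tau\ge1/(2d)$. So $\tau$ reaches $1/(8\zeta)$.

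By symmetry, $K=K_{11}\oplus\beta I$ for a scalar $\beta$. At the time just found,

$$
\tfrac12I\preceq K_{11}\preceq2I,\qquad \frac1{4\zeta}\le\beta\le\frac1\zeta .
$$

The matrix $WK/\beta$ thus has $d-2$ eigenvalues equal to one, and two eigenvalues in $[m/2,24m]$. Hence $\mathcal V\le48m$.

**Step 2: Estimates on $\{\mathcal V=50m\}$.** Normalize $\operatorname{tr}(WK)=d$, and write $\Gamma=K^{-1}$. Then $1/\xi_j\le e\,d^{1/10}$ for all $j$, and only $O(m)$ of the $\xi_j$ are below $\frac12$. The elementary inequalities

$$
\xi-1-\log\xi\le\xi+\xi^{-1}-2\le2\max\{1,\xi^{-1}\}(\xi-1-\log\xi)
$$

give

$$
50m\le\operatorname{tr}(W^{-1}\Gamma)-d\le Cm\,d^{1/10}. \tag{B.5}
$$

For large $d$, we have $\|\Gamma\|\le\|W\|\max_j\xi_j^{-1}\le d^{2/3}$. Together with (B.5), this implies $\operatorname{tr}\Gamma=(1+o(1))d$.

The block $\Gamma_{22}$ is a compression of $(W^{1/2}KW^{1/2})^{-1}$. Since $\Gamma\succeq0$, we obtain

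$$
\operatorname{tr}(\Gamma^2)_{22}=\|\Gamma_{22}\|_{\mathrm F}^2+\|\Gamma_{21}\|_{\mathrm F}^2\le\sum_j\xi_j^{-2}+\|\Gamma_{22}\|\operatorname{tr}\Gamma_{11}\le6d. \tag{B.6}
$$

The bounds on $\|\Gamma\|$ and $\operatorname{tr}\Gamma$ show that $p(r/d)\to e^{-r/2}$ for each $r$. Concavity of the logarithm gives $p(s)\le(1+s\operatorname{tr}\Gamma/6)^{-3}$. Apply dominated convergence to $\theta_j=\int s(\kappa_j+s)^{-1}d\pi$. Uniformly in $j$ and on the level set,

$$
\theta_j=(1+o(1))\frac2{d\kappa_j}.
$$

Thus $\Theta=I-\Psi/\bar\psi$ commutes with $\Gamma$, lies between $(1-o(1))\frac2d\Gamma$ and $(1+o(1))\frac2d\Gamma$, and has norm $o(1)$.

**Step 3: The flow crosses this level set inward.** By (2.2),

$$
\frac{\dot{\mathcal V}}{2\bar\psi}=-\operatorname{tr}(WS)+\operatorname{tr}(WA\Theta)+\operatorname{tr}(S\Gamma)-\operatorname{tr}(S\Gamma\Theta).
$$

Split the last three traces into their two diagonal blocks. By (B.4) and Step 2, the first blocks contribute $-(1+o(1))\zeta\operatorname{tr}\Gamma_{11}$. By (B.6), the second blocks contribute

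$$
-\operatorname{tr}\Theta_{22}-\operatorname{tr}\Gamma_{22}+\operatorname{tr}(\Gamma\Theta)_{22}\le-\operatorname{tr}\Gamma_{22}+18 .
$$

Since $W_{11}^{-1}\preceq(\zeta/m)I$, (B.5) yields, for large $d$,

$$
\frac{\dot{\mathcal V}}{2\bar\psi}\le d+4m+18-\operatorname{tr}(W^{-1}\Gamma)\le18-46m<0 .
$$

**Step 4: Finite prompts.** Fix such a $d$. Modulo scalar multiples, the set of $G$ with $\mathcal V\le50m$ is compact. By Lemma A.1, the strict inequality in Step 3 therefore persists for the flow with $\mu=\nu_n$, with probability tending to one. By Step 1 and Grönwall's inequality, that flow also enters the set, and so it stays there.

On this set $\Sigma_\nu\succeq c_dI$ for some $c_d>0$. Hence $\Sigma_{\nu_n}\succeq\frac12c_dI$ at all later times, which excludes clustering. ∎

### B.4 Proof of Theorem 3.3

Constants may depend on $\delta_0$. By (B.3), $\|\Delta\|\le\varepsilon_d:=C\log d/d$ at all times. Put

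$$
g=\min\{1,1-s_2/s_1\},\qquad \tau_*=\frac1{2s_1},\qquad H(\tau)=\sum_{j\ge2}\int_0^\tau\frac{d\tau'}{1-2\tau's_j}.
$$

Then $\varepsilon_d=o(g)$ and $T_d=H(\tau_*)\ge cd$.

Weyl's inequality gives $|\kappa_j-(1-2\tau s_j)|\le\varepsilon_d$. Since $\kappa_1>0$, it follows that $\tau\le(1+\varepsilon_d)\tau_*$. In this range, $1-2\tau s_j\ge g-\varepsilon_d$ for $j\ge2$. So $H'\le2d/g$, and, uniformly in $j\ge2$ and in $t$,

$$
\kappa_j=(1+o(1))(1-2\tau s_j),\qquad \theta_j=o(1).
$$

Since $\sum_j\sigma_j=1$ and $\sigma_j\,dt=(1-\theta_j)\,d\tau/\kappa_j$, we obtain

$$
t=\int_0^t\sigma_1\,dt'+(1+o(1))H(\tau(t)). \tag{B.7}
$$

Let $\kappa_*=\sqrt{g\varepsilon_d}$. If $\kappa_1\le\kappa_*$, then $|\tau-\tau_*|=o(g)$. In that case $H(\tau)=(1+o(1))T_d$, and (B.7) gives $t\ge(1-o(1))T_d$. Thus $\kappa_1>\kappa_*$ for $t\le(1-\epsilon)T_d$, and there

$$
\|\Sigma\|=\sigma_1\le\frac{\bar\psi}{\kappa_1}\le\frac C{d\kappa_*}\to0 .
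$$

For the second assertion, note that $\sigma_1\le2\dot\tau$ while $\kappa_1\ge\frac12$. Afterwards, $\frac d{dt}\log(1/\kappa_1)\ge c\sigma_1$ by Lemma B.2. Hence

$$
\int_0^t\sigma_1\,dt'\le C+C\log_+(1/\kappa_1).
$$

At all times $H(\tau)\le(1+o(1))T_d$. So (B.7) forces $\kappa_1\le e^{-c\epsilon d}$ for $t\ge(1+\epsilon)T_d$. Since $\kappa_2\ge g/2$, Lemma B.1 gives $1-\sigma_1\le d\sqrt{\kappa_1/\kappa_2}\to0$.

Finally, $2\tau\langle u_1,Su_1\rangle\ge1-\varepsilon_d-\kappa_1$. Therefore $\langle u_1,Su_1\rangle\ge(1-3\varepsilon_d)s_1$, which implies $1-\langle u_1,v\rangle^2\le3\varepsilon_d/g\to0$. ∎

### B.5 Proof of Theorem 3.4

Take $\nu=N(0,I)$ and $G_0=\Gamma_0^{1/2}$. By Theorem 2.3, it suffices to prove absorption for almost every $K(0)=\Gamma_0^{-1}$. Constants may depend on $d$ and $A$.

By Lemma 2.2, the closed flow of $K$ preserves the image of $\mathsf m$. This image is a multiple of $dK/\det K$, and we again call it $\mathsf m$. In terms of the ordered eigenvalues it is proportional to

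$$
\prod_{i<j}(\kappa_j-\kappa_i)\prod_j\frac{d\kappa_j}{\kappa_j}\ \le\ \frac{d\kappa_1}{\kappa_1}\prod_{j\ge2}\kappa_j^{j-2}\,d\kappa_j. \tag{B.8}
$$

**Step 1: Integrability along trajectories.** Choose a unit vector $w\in\mathbb C^d$ with $A^\top w=\lambda w$ and $\operatorname{Re}\lambda>0$. Take $w$ real if $\lambda$ is real. By (2.2),

$$
\frac d{dt}\,w^*Kw=-2(\operatorname{Re}\lambda)\,w^*\Psi w<0. \tag{B.9}
$$

For rational $r$, let $\mathcal U_r$ be the set of initial data with $w^*K(0)w\ge r>w^*K(1)w$. These countably many sets cover the phase space. The images of $\mathcal U_r$ at integer times are disjoint. Invariance of $\mathsf m$ gives, for every measurable $\varphi\ge0$,

$$
\int_{\mathcal U_r}\int_0^\infty \varphi(K(t))\,dt\,d\mathsf m\le\int \varphi\,d\mathsf m. \tag{B.10}
$$

So every $\mathsf m$-integrable function is integrable along almost every trajectory.

Let $\chi=\sqrt{\kappa_1/\kappa_2}$. By (2.3) and Lemma B.1,

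$$
\frac d{dt}\log\kappa_1=-2\langle u_1,Su_1\rangle+O(\chi),\qquad \Big|\frac d{dt}\log\kappa_j\Big|\le2\chi\quad(j\ge2). \tag{B.11}
$$

When $\chi\le\frac12$, the eigenvalue $\kappa_1$ is simple, and

$$
|\dot u_1|\le\sum_{j\ge2}\frac{|\langle u_j,\dot Ku_1\rangle|}{\kappa_j-\kappa_1}\le\sum_{j\ge2}\frac{2\psi_j}{\kappa_j-\kappa_1}\le C\chi. \tag{B.12}
$$

**Step 2: Almost every trajectory is bounded.** Fix a small $\epsilon>0$. Suppose first that $\chi\le\epsilon$ and $1-|w^*u_1|^2\le\epsilon^2$ at some time. If $\lambda$ is not real, then the real and imaginary parts of $w$ are independent, and this cannot happen for small $\epsilon$. If $\lambda$ is real, then $\langle w,Sw\rangle=\lambda>0$. The continuity argument of Lemma 2.1, applied to (B.11) and (B.12), shows that $u_1$ stays near $\pm w$ and that $\chi$ decays exponentially. By (B.11), $K$ is then bounded.

Otherwise, at every time either $\chi>\epsilon$ or $1-|w^*u_1|^2>\epsilon^2$. In the first case $\psi_1\ge\epsilon^2\psi_2$. In both cases $w^*\Psi w\ge\epsilon^2\psi_2$. By (B.9), $\int_0^\infty\psi_2\,dt<\infty$.

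Now set

$$
\varphi_0=\psi_d\,\mathbf 1\big\{\kappa_2\le(2+\kappa_d)^{-d^2}\big\}.
$$

Since $\psi_d\le\sqrt{\kappa_1\kappa_d}$, (B.8) shows that $\varphi_0$ is $\mathsf m$-integrable. Part 2 of Lemma B.1 gives

$$
\dot\kappa_d\le2\psi_d\le C\psi_2\log(2+\kappa_d)+2\varphi_0\le(C\psi_2+\varphi_0)(2+\kappa_d).
$$

By Step 1 and Grönwall's inequality, almost every such trajectory is bounded.

**Step 3: Exactly one eigenvalue tends to zero.** By (B.8), the function $\chi\mathbf 1\{\kappa_d\le R\}$ is $\mathsf m$-integrable for every integer $R$. So $\int_0^\infty\chi\,dt<\infty$ for almost every trajectory. Since $\log\chi$ is Lipschitz in $t$, this implies $\chi\to0$.

By (B.11) and (B.12), the eigenvalues $\kappa_2,\dots,\kappa_d$ have positive limits, $\kappa_1\to0$, and $u_1$ converges to a unit vector $u$. Every accumulation point of $K$ has kernel $\mathbb Ru$. Since $\kappa_1\to0$, (B.11) also gives $\langle u,Su\rangle\ge0$.

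**Step 4: Almost always $\langle u,Su\rangle>0$.** By (B.8), the sets

$$
\{\kappa_d\le R,\ \ i\le\log(1/\kappa_1)<i+1\},\qquad i\in\mathbb N,
$$

have $\mathsf m$-measure bounded independently of $i$. Let $t_i$ be the total time a trajectory spends in the $i$-th set. By (B.10) and Fatou's lemma, $\liminf_it_i<\infty$ almost everywhere.

Suppose that a trajectory from Step 3 stays in $\{\kappa_d\le R\}$ and has $\langle u,Su\rangle=0$. Then $\log(1/\kappa_1)$ tends to infinity while its derivative tends to zero, so $t_i\to\infty$. Such trajectories therefore form a null set. Taking the union over $R$ shows that almost every solution is absorbed. ∎

## Appendix C Proof Details for Section 4

We use two results about an isotropic log-concave vector $h\in\mathbb R^d$.

- **Klartag [16].** For smooth $\varphi$, we have $\operatorname{Var}\varphi(h)\le C\log d\ \mathbb E|\nabla\varphi(h)|^2$.
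- **Carbery–Wright [17].** For a nonzero polynomial $\varphi$ of degree at most two and $1\le r<\infty$, we have $\|\varphi(h)\|_{L^r}\le C_r\|\varphi(h)\|_{L^1}$. Moreover, $\mathbb P(|\varphi(h)|\le\epsilon\,\mathbb E|\varphi(h)|)\le C\sqrt\epsilon$ for all $\epsilon>0$.

The constants in these results do not depend on $d$ or on the law.

**Proof of Theorem 4.1.** Below, constants depend only on $\delta_0$. Along the mean-field solution, put

$$
y=Gh,\qquad N=\mathbb E|y|^2=\operatorname{tr}K^{-1},\qquad q=\frac{|y|^2}N,\qquad \omega=\frac{\|G\|^2}N=\frac1{\kappa_1N},\qquad \ell=\log d .
$$

Define

$$
\tau=\int_0^t\frac{dt'}N,\qquad \mathcal E=2\int_0^t\Big\|\Psi-\frac IN\Big\|\,dt' .
$$

By (2.2), $K=I-2\tau S+\Delta$ with $\|\Delta\|\le\mathcal E$. Work on the maximal initial interval on which $\mathcal E\le\frac14$. There Lemma B.2 applies, so $\tau\le C$, $\|Z\|\le C$ and $N\ge cd$.

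**Step 1: Concentration estimates.** Klartag's inequality gives $\operatorname{Var}q\le C\ell\operatorname{tr}(K^{-2})/N^2\le C\ell\omega$. The Carbery–Wright inequalities then give

$$
\|q-1\|_{L^r}\le C_r\sqrt{\ell\omega},\qquad \mathbb P(q<\tfrac12)\le C_r(\ell\omega)^{r/2},\qquad \mathbb P(q\le\epsilon)\le C\sqrt\epsilon. \tag{C.1}
$$

We claim that

$$
\Big\|\Sigma-\frac{K^{-1}}N\Big\|\le C(\ell\omega)^{3/2},\qquad \Big\|\Psi-\frac IN\Big\|\le C\ell\omega N^{-2/5},\qquad \|\Sigma\|\ge c\,\omega. \tag{C.2}
$$

We use $|q^{-1}-1|\le2|q-1|+q^{-1}\mathbf 1\{q<\frac12\}$. For a unit vector $b$,

$$
\frac1N\,\mathbb E\big[\langle b,y\rangle^2|q^{-1}-1|\big]\le C\omega\sqrt{\ell\omega}+\mathbb P(q<\tfrac12).
$$

Taking $r=3$ in (C.1) proves the first estimate.

Next, $\Psi-I/N=N^{-1}Z^\top\mathbb E[hy^\top(q^{-1}-1)]$. For unit vectors $a$ and $b$,

$$
\frac1N\,\mathbb E\big[|\langle a,h\rangle\langle b,y\rangle|\,|q^{-1}-1|\big]\le C\sqrt\ell\,\omega N^{-1/2}+\mathbb E\Big[\frac{|\langle a,h\rangle|}{|y|}\mathbf 1\{q<\tfrac12\}\Big].
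$$

Since $|\langle a,h\rangle|/|y|\le\|Z\|\le C$, the last term is at most

$$
CN^{-2/5}\,\mathbb E\big[|\langle a,h\rangle|^{4/5}q^{-2/5}\mathbf 1\{q<\tfrac12\}\big].
$$

Apply Hölder's inequality with exponents $12,\frac65,12$. By (C.1), $\mathbb Eq^{-12/25}\le C$, and, taking $r=24$, $\mathbb P(q<\frac12)^{1/12}\le C\ell\omega$. This proves the second estimate.

For the third, Cauchy–Schwarz and the equivalence of moments give

$$
N\langle u_1,\Sigma u_1\rangle\ge\big(\mathbb E|\langle u_1,y\rangle|\big)^2\ge c\|G\|^2 .
$$

**Step 2: Two measures of progress.** Let $U=\log_+\frac1{2\kappa_1}$. When $\kappa_1<\frac12$, we combine (2.3), (C.2) and Lemma B.2 to get

$$
\dot U\ge\frac{2\delta_0}5\omega-C(\ell\omega)^{3/2}\ge\frac{\delta_0}5\omega-C\ell^3\omega^2 .
$$

When $\kappa_1\ge\frac12$, we have $\dot U=0$ almost everywhere and $\omega\le2\dot\tau$. In both cases,

$$
\dot U+\dot\tau\ge c\,\omega-C\ell^3\omega^2. \tag{C.3}
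$$

By (2.2) and (B.1), $\dot F=\operatorname{tr}(S\Sigma^2)\ge\frac{\delta_0}2\|\Sigma\|^2-4\|\Psi\|$. Since $\|\Psi\|\le\dot\tau+\frac12\dot{\mathcal E}$, (C.2) gives

$$
\dot F+4\dot\tau+2\dot{\mathcal E}\ge c\,\omega^2. \tag{C.4}
$$

For large $d$ we have $N\geq e$ and $U\le\log N$. Jensen's inequality gives $F\le\frac12\log N$. The last bound in (C.1) gives $F(I)\ge\frac12\log d-C\ge0$. Add a multiple of $\ell^3$ times (C.4) to (C.3), and integrate. This yields

$$
\Omega(t):=\int_0^t\omega\,dt'\le C\ell^3\log N(t). \tag{C.5}
$$

**Step 3: Closing the estimate.** From $N\ge cd$ and (C.5),

$$
N^{-2/5}\le Cd^{-1/5}e^{-c\,\Omega/\ell^3}.
$$

Inserting this in (C.2), we find

$$
\mathcal E(t)\le C\ell d^{-1/5}\int_0^t\dot\Omega\,e^{-c\,\Omega/\ell^3}\,dt'\le C\ell^4d^{-1/5}.
$$

For $d\ge d_0(\delta_0)$, this is at most $\frac18$. So the interval is $[0,\infty)$, and (B.1) holds at all times. Finally, $\kappa_1\le d/N=d\,\dot\tau$, so $\kappa_1$ is integrable over $[0,\infty)$. The mean-field solution is absorbed, and Theorem 2.3 completes the proof. ∎
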